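\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\cS}{\mathcal S}
\newcommand{\Knet}{\mathcal K_{\mathrm{net}}}
\newcommand{\Kmon}{\mathcal K_{\mathrm{mon}}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Delays and Update Orders Can Optimism Repair?\\
Classifying Fixed-Coefficient Gradient Schemes via\\ High-Resolution Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

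\begin{document}
\maketitle

\begin{abstract}
In a game, players may use different gradient rules, move in turn, and see one another with different delays. We study such schemes on unconstrained problems, with exact gradients, fixed coefficients, exponentially decaying memory and a small constant step size $\gamma$. The high-resolution differential equation of a scheme is determined by one $N\times N$ \emph{lead matrix} $(\lambda_{ij})$, where $N$ is the number of players. We show that this matrix decides global convergence, apart from boundary cases. This holds when each player evaluates one gradient per round, and more generally when each player's evaluations differ only by a time shift.

On convex-concave zero-sum network games the criterion is $\lambda_{ij}+\lambda_{ji}=d_i+d_j$ for $i\ne j$, with all $d_i>0$. On monotone variational inequalities it is $\lambda_{ij}=a_i+h_j$, with all $\lambda_{ii}>0$. For $L$-Lipschitz operators, the criterion gives a last-iterate residual $O(n^{-1/2+O(\gamma L)})$. This improves to $O(n^{-1/2})$ if the equilibrium set is bounded. Outside the closure of the criterion we construct problems on which the scheme fails for all small step sizes.

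As a consequence we determine exactly which fixed delay patterns can be compensated by time-invariant linear learning rules. With four or more players, a single delayed link defeats all such rules, each on some bilinear zero-sum network game. On monotone general-sum games, alternating between two players is already enough to defeat them.
\end{abstract}

\noindent\textbf{Keywords:} Variational inequality, last-iterate convergence, high-resolution differential equations, delays, alternating updates.

\section{Introduction}\label{sec:intro}

Consider $N\ge2$ players. Player $i$ controls a vector $z^i$ and wants to minimize a loss $u_i(z)$, where $z=(z^1,\dots,z^N)$. Put $V^i=\nabla_iu_i$ and $V=(V^1,\dots,V^N)$. When $V$ is monotone, the Nash equilibria are the solutions of the unconstrained variational inequality
\begin{equation}\tag{VI}\label{eq:vi}
\text{find } z_\star \text{ such that } V(z_\star)=0 .
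\end{equation}
Convex-concave saddle-point problems are the case $N=2$, $u_1=-u_2$.

Gradient descent ascent (GDA) diverges on bilinear games. Extragradient (EG) \cite{Kor}, optimistic GDA (OGDA) \cite{Pop} and suitably tuned lookahead (LA) \cite{LA} converge on them. Yet all four have the same limit $\dot z=-V(z)$ as the step size vanishes. Chavdarova, Jordan and Zampetakis \cite{CJZ} separated these methods by keeping the terms of first order in the step size, which gives a \emph{high-resolution differential equation} (HRDE). They proposed HRDEs as a way of finding out which features of a method prevent cycling. Their nonlinear convergence results concern OGDA, with all players updating at once and by the same rule.

Such synchrony is often absent. A typical optimistic rule in a distributed setting is
\begin{equation}\label{eq:dog}
x^i_{n+1}=x^i_n-\gamma(1+\beta_i)g^i_n+\gamma\beta_i g^i_{n-1},\qquad
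g^i_n=V^i\big(x^1_{n-\tau_{i1}},\dots,x^N_{n-\tau_{iN}}\big).
\end{equation}
Here $\beta_i$ is the optimism of player $i$, and $\tau_{ij}$ is the age of the action of $j$ that enters the gradient of $i$. Alternating updates correspond to $\tau_{ij}=-1$ for $j<i$ and $\tau_{ij}=0$ otherwise. Extra optimism is known to cancel a common delay \cite{FAA}, and alternation is known to help in zero-sum games \cite{Gid,LCY}. This suggests that enough optimism should repair any timing. We ask:
\begin{enumerate}
\item \emph{Can the global convergence of a discrete scheme be read off its HRDE when the players differ in their rules and in their timing?}
\item \emph{Which timing patterns $(\tau_{ij})$ can be repaired by optimism, or by any other time-invariant linear rule?}
\end{enumerate}

We show that all the rules, delays and update orders of a scheme enter its HRDE through one matrix. For a broad class of schemes, explicit linear conditions on this matrix decide convergence at small step sizes, except on their boundary. This answers the first question for that class. It also gives a complete answer to the second, with no boundary case left over. The conditions include \emph{equalities}, which no amount of optimism can restore once the timing violates them.

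\subsection{Related work}

HRDEs were introduced for minimization by Shi et al.\ \cite{Shi} and developed for games by Lu \cite{Lu} and in \cite{CJZ}. Equations of this kind for alternating updates appear in \cite{GLWM,Ros,Feng}, and for general lookahead in \cite{SC}. Our derivation of the HRDE is the same Taylor expansion. What we add is a classification of the discrete schemes on whole classes of nonlinear games.

For synchronous EG and OGDA, the last-iterate rate $\Theta(n^{-1/2})$ on monotone problems is known \cite{Gol,GLG,GTG,COZ}. For alternating methods on saddle-point problems, Gidel et al.\ \cite{Gid} treat negative momentum on bilinear games, and Lee, Cho and Yun \cite{LCY} treat extrapolation on bilinear and strongly convex-concave problems. Shugart, Wang and Altschuler \cite{SWA} prove a random-iterate bound for negative momentum on all smooth convex-concave problems. Asymmetric optimism in matrix games is studied in \cite{OMW}. These works give explicit step sizes for particular methods. Our step-size constants are not explicit.

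The work on delays closest to ours is that of Fujimoto, Abe and Ariu \cite{FAA,FAA2}. They identify the balance between optimism and a common delay, and prove convergence in bilinear and polymatrix zero-sum games; see also \cite{HIMM,ACC}. In these models a delay acts on a player's whole gradient, so that $\tau_{ij}$ does not depend on $j$. We show that this restriction matters.

Finally, Hsieh, Mertikopoulos and Cevher \cite{HMC} exhibit spurious attractors in nonmonotone games. Those attractors are already present in $\dot z=-V(z)$. The trapping regions found here occur in monotone games and are created by the high-resolution term.

\subsection{Overview of contributions}

All results concern unconstrained problems and the fixed-coefficient schemes of \S\ref{sec:schemes}, run with exact gradients and a small constant step size. The \emph{lead} $\lambda_{ij}$ measures how far ahead player $i$ sees player $j$. The two informal theorems are stated for \emph{aligned} schemes, which include \eqref{eq:dog}, momentum, EG and LA. The precise versions need less.

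\begin{inftheorem}[see Theorem~\ref{thm:net}]
An aligned scheme converges on all smooth convex-concave zero-sum network games if $\lambda_{ij}+\lambda_{ji}=d_i+d_j$ for all $i\neq j$ and some $d_i>0$. If no such representation exists with $d_i\ge0$, it diverges on a bilinear one.
\end{inftheorem}

\begin{inftheorem}[see Theorem~\ref{thm:mon}]
An aligned scheme converges on all Lipschitz monotone problems if $\lambda_{ij}=a_i+h_j$ for all $i,j$, and all $\lambda_{ii}>0$. It fails if some $\lambda_{ii}<0$. If $\lambda_{ij}$ is not of the form $a_i+h_j$, it is trapped away from the unique equilibrium of a smooth monotone game.
\end{inftheorem}

The positive results come with last-iterate rates and assume only first-order smoothness. Table~\ref{tab} gives examples. The main difficulty is that the Taylor expansion behind the HRDE is not valid for operators that are merely Lipschitz. We replace it by the following fact: along a trajectory, a monotone Lipschitz operator is affine up to an error controlled by the energy it dissipates.

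\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Scheme & $\lambda_{ij}+\frac12$ & Zero-sum networks & Monotone problems\\
\midrule
EG & $1$ & always & always\\
Optimism $\beta$, simultaneous & $\beta$ & $\beta>\frac12$ & $\beta>\frac12$\\
Optimism $\beta$, alternating & $\beta+\mathbf 1_{j<i}$ & $\beta>0$ & never\\
Momentum $\vartheta\in(-1,1)$, alternating & $\frac{-\vartheta}{1-\vartheta}+\mathbf 1_{j<i}$ & $\vartheta<0$ & never\\[2pt]
LA$k$, simultaneous GDA inside & $\frac{k-1}{2\alpha k}$ & $\alpha<1-\frac1k$ & $\alpha<1-\frac1k$\\[2pt]
LA$k$, alternating GDA inside & $\frac{k-1}{2\alpha k}+\frac{\mathbf 1_{j<i}}{\alpha k}$ & $\alpha<1$ & never\\
\bottomrule
\end{tabular}
\caption{Conditions under which a scheme converges on the whole class for small step sizes. The reverse strict inequality gives failure. Saddle-point problems are the zero-sum networks with $N=2$.}\label{tab}
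\end{table}

\paragraph{Outline.} \S\ref{sec:prelim} defines the games and schemes, and \S\ref{sec:hrde} derives the HRDE. \S\ref{sec:net} and \S\ref{sec:mon} state the two classifications, and \S\ref{sec:delay} applies them to delays. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} All spaces are finite-dimensional and Euclidean. On vectors, superscripts denote players and subscripts denote rounds. We write $\Delta A_n=A_{n+1}-A_n$. When $V$ is differentiable, $J$ is its Jacobian, with blocks $J_{ij}=\partial V^i/\partial z^j$. For an $N\times N$ matrix $\Lambda$, the matrix $\Lambda\circ J$ has blocks $\lambda_{ij}J_{ij}$. We assume throughout that \eqref{eq:vi} has a solution.

\begin{definition}[Monotone problems]
$V$ is \emph{$\mu$-strongly monotone} if $\ip{V(z)-V(z')}{z-z'}\ge\mu\nm{z-z'}^2$ for all $z,z'$, and \emph{monotone} if this holds with $\mu=0$. It is \emph{$L$-smooth} if it is $L$-Lipschitz. It is a \emph{game} if $V^i=\nabla_iu_i$ for some losses $u_i$.
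\end{definition}

\begin{definition}[Zero-sum network games]
These are the games with $u_i(z)=\sum_{j\ne i}f_{ij}(z^i,z^j)$, where $f_{ij}$ is differentiable, convex in $z^i$ and concave in $z^j$, and $f_{ji}(z^j,z^i)=-f_{ij}(z^i,z^j)$. The \emph{edge operators} $(\nabla_if_{ij},-\nabla_jf_{ij})$, $i<j$, are monotone and sum to $V$. We call the game $L$-smooth if $V$ and all edge operators are $L$-Lipschitz. We call it $\mu$-strongly monotone if all edge operators are.
\end{definition}

\subsection{Fixed-coefficient gradient schemes}\label{sec:schemes}

A \emph{scheme} has a finite ordered set of queries $\cS=\cS_1\sqcup\dots\sqcup\cS_N$, where $\cS_i$ belongs to player $i$. In round $n\ge0$ it computes
\begin{equation}\tag{S}\label{eq:S}
\begin{aligned}
y^{s,j}_n&=z^j_n-\gamma\sum_{s'\in\cS_j}\sum_{m\ge0}\pi_{ss'}(m)\,g^{s'}_{n-m},\qquad
g^s_n=V^i(y^s_n)\quad(s\in\cS_i),\\
z^i_{n+1}&=z^i_n-\gamma\sum_{s\in\cS_i}b_s\,g^s_n .
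\end{aligned}
\end{equation}
The coefficients are real numbers, independent of $n$, $\gamma$ and $V$, such that:
\begin{itemize}
\item $\sum_{s\in\cS_i}b_s=1$ for each $i$;
\item $\pi_{ss'}(0)=0$ unless $s'$ precedes $s$;
\item $\pi_{ss'}(m)=O(\rho^{2m})$ for some $\rho\in(0,1)$.
\end{itemize}
For $n<0$ the vectors $g^s_n$ are arbitrary subject to $\nm{g^s_n}\le\nm{V(z_0)}$; zero is the usual choice.

Thus $z_n$ accumulates the gradients, and each query point is a fixed linear correction of $z_n$. The query points lie within $O(\gamma\nm{V(z_n)})$ of $z_n$ (Lemma~\ref{lem:slow}), so our residual bounds hold for them too. Step sizes $\varrho_i\gamma$ with fixed ratios $\varrho_i>0$ are also covered: the substitution $z^i=\sqrt{\varrho_i}\,\tilde z^i$ makes the steps equal and preserves both problem classes.

\paragraph{Examples.} Rule \eqref{eq:dog} has one query per player, with $x^i_n=z^i_n-\gamma\beta_ig^i_{n-1}$. Heavy-ball momentum $\vartheta$ with step $(1-\vartheta)\gamma$ has $x^i_n=z^i_n+\gamma\sum_{m\ge1}\vartheta^mg^i_{n-m}$. EG has two queries per player, with weights $0$ and $1$. LA$k$ takes $k$ gradient steps of size $\gamma/(\alpha k)$ and keeps a fraction $\alpha>0$ of the displacement. It has $k$ queries per player, each of weight $1/k$.

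\section{High-resolution differential equations and the lead matrix}\label{sec:hrde}

\begin{definition}
For $s\in\cS$ let $\theta_{sj}=\sum_{s'\in\cS_j}\sum_{m}\pi_{ss'}(m)$. The \emph{lead matrix} $\Lambda$ has entries
\[
\lambda_{ij}=\sum_{s\in\cS_i}b_s\theta_{sj}-\tfrac12 .
\]
The scheme is \emph{aligned} if there are numbers $t_s$ with $\theta_{sj}=t_s+\lambda_{ij}+\frac12$ for all $i,j$ and $s\in\cS_i$. It is \emph{weakly aligned} if this holds for $j\ne i$.
\end{definition}

Alignment says that, to first order, the queries of one player differ only by a shift in time. Schemes with one query per player are aligned, as are all schemes in Table~\ref{tab}. Every two-player scheme is weakly aligned.

\begin{proposition}\label{prop:hrde}
Suppose $V$ is $L$-Lipschitz, $J$ is $L_2$-Lipschitz and $\gamma L$ is sufficiently small. Then
\[
z_{n+1}=z_n-\gamma V+\gamma^2\big(\Lambda\circ J+\tfrac12J\big)V+O\big(\gamma^2L(\gamma L+\rho^n)\nm V+\gamma^3L_2\nm V^2\big),
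\]
where $V$ and $J$ are evaluated at $z_n$ and the constants depend only on the scheme.
\end{proposition}

The proof is in Appendix~\ref{app:slow}. Substituting $z_n\approx z(n\gamma)$ gives $\dot z+\frac\gamma2\ddot z=-V+\gamma(\Lambda\circ J+\frac12J)V$. For $\lambda_{ij}\equiv\frac12$ this is the HRDE of EG in \cite{CJZ}. Eliminating $\ddot z=JV+O(\gamma)$ gives
\begin{equation}\tag{HRDE}
\dot z=-V(z)+\gamma\,\big(\Lambda\circ J(z)\big)V(z).
\end{equation}

Our positive results all take the following form.

\begin{definition}\label{def:G}
A scheme has the \emph{last-iterate guarantee} on a class of problems if there are $\eta_0,c,C>0$, depending only on the scheme and with $C\eta_0\le\frac14$, such that the following holds. Take any $L$-smooth problem in the class, any equilibrium $z_\star$, any $z_0$ and any $0<\gamma\le\eta_0/L$. Put $R_n=\max_{k\le n}\nm{z_k-z_\star}$. Then:
\begin{enumerate}
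\item[(G1)] $\displaystyle\nm{V(z_n)}\le\frac{CR_n}{\gamma\sqrt{n+1}}$ and $R_n\le C(n+1)^{C\gamma L}R_0$. In particular, $V(z_n)\to0$.
\item[(G2)] If the set of equilibria is bounded, then $\sup_nR_n<\infty$.
\item[(G3)] If the problem is $\mu$-strongly monotone, then $\nm{V(z_n)}\le Ce^{-c\gamma\mu n}\nm{V(z_0)}$.
\end{enumerate}
\end{definition}

The constants may depend on $N$, which is part of the scheme, but not on the dimensions of the actions.

\section{Convergence on zero-sum network games}\label{sec:net}

Let
\[
\Knet=\{\Lambda:\ \lambda_{ij}+\lambda_{ji}=d_i+d_j\text{ for all } i\ne j,\text{ for some }d_1,\dots,d_N>0\}.
\]
Its closure is obtained by allowing $d_i\ge0$.

\begin{theorem}\label{thm:net}\leavevmode
\begin{enumerate}
\item[(i)] A weakly aligned scheme with $\Lambda\in\Knet$ has the last-iterate guarantee on zero-sum network games.
\item[(ii)] Suppose in addition that each player has one query, or that $N=2$ and all $b_s\ge0$. Then $R_n\le CR_0$, and $z_n$ converges to an equilibrium.
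\item[(iii)] For any scheme with $\Lambda\notin\overline{\Knet}$, there is a bilinear zero-sum network game, with actions in $\R^2$ and a unique equilibrium, on which the iterates are unbounded. This holds for all sufficiently small $\gamma$ and all $z_0$ in a fixed nonempty open set.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are proved in Appendix~\ref{app:conv}, and part (iii) in Appendix~\ref{app:lin}. For two players the criterion is the sign of one number, and no alignment assumption is needed.

\begin{corollary}[Saddle-point problems]
Every two-player scheme with $\lambda_{12}+\lambda_{21}>0$ has the last-iterate guarantee on smooth convex-concave problems. If its weights $b_s$ are nonnegative, then for $\gamma\le\eta_0/L$
\[
\nm{V(z_n)}\le\frac{C\nm{z_0-z_\star}}{\gamma\sqrt{n+1}} .
\]
Every two-player scheme with $\lambda_{12}+\lambda_{21}<0$ diverges on a bilinear problem for all small $\gamma$.
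\end{corollary}

\begin{remark}
The exponent $\frac12$ cannot be improved, by the bilinear example used in \cite{Gol}. Given $n\ge(\gamma L)^{-2}$, take $f(x,y)=xy/(\gamma\sqrt n)$. Lemma~\ref{lem:slow} gives $\Delta z_k=-\gamma V(z_k)+O(\nm{z_k}/n)$, and $V(z_k)\perp z_k$. Hence $\nm{z_{k+1}}^2\ge(1-C/n)\nm{z_k}^2$, and so $\nm{V(z_n)}\ge c\nm{z_0}/(\gamma\sqrt n)$.
\end{remark}

\section{Convergence on monotone variational inequalities}\label{sec:mon}

Call a matrix \emph{additive} if all its entries, including the diagonal ones, have the form $a_i+h_j$. Let
\[
\Kmon=\{\Lambda:\ \Lambda\text{ is additive and }\lambda_{ii}>0\text{ for all }i\}.
\]
Additivity has a direct meaning. If the clock of each player $j$ is shifted by $h_j$, then each player sees all players, itself included, at one common instant.

\begin{theorem}\label{thm:mon}\leavevmode
\begin{enumerate}
\item[(i)] An aligned scheme with $\Lambda\in\Kmon$ has the last-iterate guarantee on monotone problems.
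\item[(ii)] For any scheme whose lead matrix is not additive, there are $\eta_0,c>0$ and a nonempty open set $U\subset(\R^2)^N$ with the following property. For all $L>0$ and $0\le\mu\le cL$ there is a $C^\infty$, $L$-smooth, $\mu$-strongly monotone game, with unique equilibrium $0$, on which
\[
1\le\nm{z_n}\le3\quad\text{for all }n
\]
whenever $z_0\in U$, $0<\gamma\le\eta_0/L$ and $\mu\le c\gamma L^2$.
\item[(iii)] For any scheme with some $\lambda_{ii}<0$, there is an invertible linear monotone operator on which the iterates are unbounded, for all small $\gamma$ and all $z_0$ in a fixed nonempty open set.
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:conv}, part (ii) in Appendix~\ref{app:trap}, and part (iii) in Appendix~\ref{app:lin}. Parts (ii) and (iii) together cover every $\Lambda\notin\overline{\Kmon}$. The operator in (iii) is not a game.

In the game of part (ii), the players share a convex loss that has a flat valley. A weak zero-sum interaction turns them around the equilibrium inside the valley. With non-additive leads, some query points must lie on the valley walls. The curvature of the walls rotates with the orbit, so that the resulting force always has an outward component.

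\begin{remark}[Linear versus quadratic complexity]
Let $\kappa=L/\mu$. By (G3), an aligned scheme with $\Lambda\in\Kmon$ reduces the residual by a factor $\epsilon$ in $O(\kappa\log\frac1\epsilon)$ rounds. Now fix a non-additive scheme, including its step-size ratios, and tune $\gamma\le\eta_0/L$. For large $\kappa$, part (ii) forces $\gamma=O(\mu/L^2)$. On $V(z)=\mu z$, Lemma~\ref{lem:slow} then gives $\nm{z_{n+1}}\ge(1-C\kappa^{-2})\nm{z_n}$. So $\Omega(\kappa^2\log\frac1\epsilon)$ rounds are needed, as for plain GDA.
\end{remark}

\section{Case study: delays and alternation}\label{sec:delay}

A \emph{timing pattern} is a matrix of integers with $\tau_{ij}\ge0$ for $j\ge i$ and $\tau_{ij}\ge-1$ for $j<i$. Player $i$ receives the gradients $g^i_n$ defined in \eqref{eq:dog}. A \emph{linear learning rule} for this player has the form
\[
x^i_n=x^i_0-\varrho_i\gamma\sum_{m=1}^{n}\big(1+\pi_i(m)\big)g^i_{n-m},
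\]
where $\varrho_i>0$, $\pi_i(m)$ decays exponentially, and $x^i_n=x^i_0$ for $n<0$. This includes optimism, momentum and linear prediction of any order. With $\beta_i=\sum_m\pi_i(m)$, the resulting scheme has one query per player and
\begin{equation}\label{eq:lead}
\lambda_{ij}=\beta_j-\tau_{ij}-\tfrac12 .
\end{equation}
Call $\tau$ \emph{repairable} on a class of games if some choice of rules gives $V(x_n)\to0$ on every $L$-smooth game of the class, from every start, for all sufficiently small $\gamma L$.

\begin{theorem}\label{thm:delay}\leavevmode
\begin{enumerate}
\item[(i)] $\tau$ is repairable on zero-sum network games if and only if there are real numbers $\ell_i$ with $\tau_{ij}+\tau_{ji}=\ell_i+\ell_j$ for all $i\ne j$. In that case \eqref{eq:dog} works whenever all $\beta_i>\ell_i+\frac12$.
\item[(ii)] $\tau$ is repairable on monotone games if and only if it is additive. In that case \eqref{eq:dog} works whenever all $\beta_i>\tau_{ii}+\frac12$.
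\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:lead}, $\lambda_{ij}+\lambda_{ji}$ has the form $d_i+d_j$ exactly when $\tau_{ij}+\tau_{ji}$ has the form $\ell_i+\ell_j$, with $d_i=\beta_i-\ell_i-\frac12$. Likewise, $\Lambda$ is additive exactly when $\tau$ is. Apply Theorem~\ref{thm:net}(i),(iii) and Theorem~\ref{thm:mon}(i),(ii). The conclusions pass from $z_n$ to $x_n$ because $\nm{x_n-z_n}=O(\gamma\nm{V(z_n)})$ by Lemma~\ref{lem:slow}.
\end{proof}

For $N\le3$ the equations in (i) always have a solution, so every pattern is repairable on zero-sum networks. For $N\ge4$ they force the round-trip delays $T_{ij}=\tau_{ij}+\tau_{ji}$ to satisfy $T_{12}+T_{34}=T_{13}+T_{24}$. A delay of one round on a single link violates this.

On monotone games, suppose that every player uses its own current action, so that $\tau_{ii}=0$. Then (ii) forces $\tau_{ij}+\tau_{ji}=0$. This excludes alternation, and it excludes every nonzero pattern of nonnegative delays. In contrast, every pattern with constant rows, $\tau_{ij}=\tau_i$, is repairable. So convergence can be restored by having each player use older copies of all actions, its own included, until they have the same age.

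\section{Discussion}

For aligned schemes at small step sizes, the first-order HRDE decides convergence on the classes studied here, apart from boundary cases. The criterion depends strongly on the class. For saddle-point problems it is one inequality, which a bilinear game detects. For general-sum monotone games it contains $(N-1)^2$ equalities. Hence success on zero-sum benchmarks does not certify a method for monotone games, even with two players.

Several cases remain open. We do not treat lead matrices in $\overline{\Knet}\setminus\Knet$ or $\overline{\Kmon}\setminus\Kmon$. We prove no convergence result without the stated alignment assumptions. We do not know whether the factor $(n+1)^{C\gamma L}$ in (G1) can always be removed. Constraints and noise are outside our model. So are time-varying coefficients such as anchoring, and our negative results do not apply to them.

\appendix

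\section{Proofs relevant to the HRDE derivation}\label{app:slow}

In Appendices~\ref{app:slow} and~\ref{app:conv} we replace $V$ by $\gamma V$. The step size becomes $1$ and the Lipschitz constant becomes $\eta=\gamma L$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on the scheme, and $\eta\le\eta_0$ is sufficiently small. Put
\[
\nu_n=\nm{V(z_n)},\qquad v_n=\Delta z_n .
\]
The next lemma extends the comparison of consecutive OGDA residuals in \cite{CJZ}. It does not use monotonicity.

\begin{lemma}\label{lem:slow}
For all $n,m\ge0$ and $s\in\cS_i$:
\begin{enumerate}
\item[(a)] $\nm{g^s_{n-m}}\le2\rho^{-m}\nu_n$ and $\nm{y^s_n-z_n}+\nm{v_n}\le C\nu_n$;
\item[(b)] $g^s_n-V^i(z_n)$, $v_n+V(z_n)$ and $V(z_{n+1})-V(z_n)$ are all $O(\eta\nu_n)$;
\item[(c)] $y^{s,j}_n=z^j_n-\theta_{sj}V^j(z_n)+O((\eta+\rho^n)\nu_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove $\nm{g^s_n}\le2\nu_n$ and $\nu_{n+1}\ge\rho\nu_n$ by induction, in the order of computation. By the induction hypothesis and the condition on $n<0$, every gradient entering $y^s_n$ satisfies $\nm{g^{s'}_{n-m}}\le2\rho^{-m}\nu_n$. Since $\pi_{ss'}(m)=O(\rho^{2m})$, we get $\nm{y^s_n-z_n}\le C\nu_n$. Therefore $\nm{g^s_n-V^i(z_n)}\le C\eta\nu_n\le\nu_n$.

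At the end of the round, $v_n=-V(z_n)+O(\eta\nu_n)$. So $\nm{V(z_{n+1})-V(z_n)}\le C\eta\nu_n\le(1-\rho)\nu_n$. This closes the induction and proves (a) and (b).

For $m\le n$ and $s'\in\cS_j$, part (b) gives $\nm{g^{s'}_{n-m}-V^j(z_n)}\le C\eta(m+1)\rho^{-m}\nu_n$. For $m>n$, part (a) bounds the same difference by $3\rho^{-m}\nu_n$. Summing against $\pi_{ss'}(m)$ gives (c).
\end{proof}

In particular, $\nu_{n+1}=(1+O(\eta))\nu_n$ and $\Delta v_n=O(\eta\nu_n)$.

\begin{proof}[Proof of Proposition~\ref{prop:hrde}]
In the original units, part (a) gives
\[
g^s_n=V^i(z_n)+\sum_jJ_{ij}(z_n)(y^{s,j}_n-z^j_n)+O\big(L_2\gamma^2\nm{V(z_n)}^2\big).
\]
Insert (c) and sum with the weights $-\gamma b_s$.
\end{proof}

\section{Convergence analysis}\label{app:conv}

We prove Theorems~\ref{thm:net}(i) and~\ref{thm:mon}(i) together, and then Theorem~\ref{thm:net}(ii).

\subsection{Dissipation controls nonlinearity}

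Let $F$ be monotone and $\eta$-Lipschitz on the whole space, and put $Q(P,P')=\ip{F(P')-F(P)}{P'-P}\ge0$. We call $F=(F^1,F^2)$ a \emph{saddle operator} if $F=(\nabla_xf,-\nabla_yf)$ with $f$ convex-concave.

Part (a) below is a monotone analogue of Zarantonello's inequality for nonexpansive maps \cite{Zar}, proved by Minty's device of testing at an auxiliary point. Part (b) uses convexity at mixed points $(x',y)$, as do \cite{LCY,SWA}.

\begin{lemma}\label{lem:two}\leavevmode
\begin{enumerate}
\item[(a)] For $t\in[0,1]$, $\ \nm{F((1-t)P+tP')-(1-t)F(P)-tF(P')}^2\le\eta\,Q(P,P')$.
\item[(b)] If $F$ is a saddle operator, $P=(x,y)$ and $P'=(x',y')$, then $\nm{F^1(x',y)-F^1(x,y)}^2\le2\eta\,Q(P,P')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar P=(1-t)P+tP'$, $\bar F=(1-t)F(P)+tF(P')$ and $D=F(\bar P)-\bar F$. For every point $Y$,
\[
0\le(1-t)Q(P,Y)+tQ(P',Y)=\ip{F(Y)-\bar F}{Y-\bar P}+t(1-t)Q(P,P').
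\]
Take $Y=\bar P-D/(2\eta)$. The inner product is then at most $-\nm D^2/(2\eta)+\nm D^2/(4\eta)$. Hence $\nm D^2\le4\eta t(1-t)Q(P,P')$.

(b) $Q(P,P')$ is the sum of the four nonnegative terms
\begin{align*}
&f(x',y)-f(x,y)-\ip{\nabla_xf(P)}{x'-x}, && f(x,y')-f(x',y')+\ip{\nabla_xf(P')}{x'-x},\\
&f(x,y)-f(x,y')+\ip{\nabla_yf(P)}{y'-y}, && f(x',y')-f(x',y)-\ip{\nabla_yf(P')}{y'-y}.
\end{align*}
The function $f(\cdot,y)$ is convex with $\eta$-Lipschitz gradient. So the first term is at least $\nm{\nabla_xf(x',y)-\nabla_xf(x,y)}^2/(2\eta)$ \cite[Theorem 2.1.5]{Nes}.
\end{proof}

The next lemma is our substitute for Taylor expansion.

\begin{lemma}\label{lem:curve}
Let $M\ge2$, let $Z_0,\dots,Z_M$ be points, and let $W_k=F(Z_k)$. Put
\[
\delta=\max_{k\le M-2}\nm{\Delta^2Z_k},\qquad \sigma^2=\eta\sum_{k<M}\ip{\Delta W_k}{\Delta Z_k}+\eta^2\delta^2 .
\]
Then $\Delta^2W_0=O(\sigma)$, and for $a\in[0,M]$,
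\[
F(Z_0+a\Delta Z_0)=W_0+a\Delta W_0+O(\sigma).
\]
If $F$ is a saddle operator, then for $a,a'\in[0,M]$,
\[
F^1(Z^1_0+a'\Delta Z^1_0,\ Z^2_0+a\Delta Z^2_0)=W^1_0+a\Delta W^1_0+O(\sigma),
\]
and the same holds with the players exchanged. The constants depend only on $M$.
\end{lemma}

\begin{proof}
Let $Q=Q(Z_0,Z_M)$, $P_a=Z_0+\frac aM(Z_M-Z_0)$ and $\ell_a=W_0+\frac aM(W_M-W_0)$. Then $Z_k=P_k+O(\delta)$ and $Z_0+a\Delta Z_0=P_a+O(\delta)$. Lemma~\ref{lem:two}(a) gives $\nm{F(P_a)-\ell_a}\le\sqrt{\eta Q}$, so
\[
W_k=\ell_k+O(\sqrt{\eta Q}+\eta\delta).
\]
As $\ell_a$ is affine in $a$, the differences $\Delta W_k-\Delta W_l$ are also $O(\sqrt{\eta Q}+\eta\delta)$. Now use the identity
\[
Q=M\sum_{k<M}\ip{\Delta W_k}{\Delta Z_k}-\sum_{k<l<M}\ip{\Delta W_k-\Delta W_l}{\Delta Z_k-\Delta Z_l}.
\]
It gives $\eta Q\le M\sigma^2+C\eta\delta(\sqrt{\eta Q}+\eta\delta)$, and hence $\eta Q\le C\sigma^2$. Thus $F(P_a)=\ell_a+O(\sigma)$ and $W_k=\ell_k+O(\sigma)$. In particular $\ell_a=W_0+a\Delta W_0+O(\sigma)$, and the first two claims follow.

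The function $a\mapsto\ip{F(P_a)}{Z_M-Z_0}$ is nondecreasing, so $Q(P_a,P_{a'})\le Q$. By Lemma~\ref{lem:two}(b), $F^1(P^1_{a'},P^2_a)=F^1(P_a)+O(\sigma)$. This gives the last claim.
\end{proof}

\subsection{A normal form}

Write $V=\sum_eF^e$, where $e$ is a set of players and $F^e$ is a monotone $\eta$-Lipschitz operator on their actions. For a network game, $e$ ranges over pairs and $F^e$ is the edge operator. For a general monotone problem there is one set $e=\{1,\dots,N\}$, with $F^e=V$, and we put $d_i=\lambda_{ii}$.

In both cases the hypothesis on $\Lambda$ gives numbers $a^e_i,h^e_i$, for $i\in e$, such that
\begin{equation}\label{eq:gauge}
a^e_i+h^e_j=\lambda_{ij}+\tfrac12\quad(i\ne j),\qquad a^e_i+h^e_i=d_i+\tfrac12 .
\end{equation}
In the general case this is additivity. For $e=\{i,j\}$ it is a system of four equations, which is solvable exactly when $\lambda_{ij}+\lambda_{ji}=d_i+d_j$. We may add a constant to all $a^e_i$ and subtract it from all $h^e_i$. So we can assume $0\le\theta_{sj}-h^e_j\le M$ for all $s$, $e$ and $j\in e$, with an integer $M\ge2$.

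Each $e$ now gets its own copy of the trajectory, with shifted clocks:
\[
Z^e_n=(z^j_n+h^e_jv^j_n)_{j\in e},\qquad W^e_n=F^e(Z^e_n),\qquad q_n=\sum_e\ip{\Delta W^e_n}{\Delta Z^e_n}.
\]
Every term of $q_n$ is nonnegative. Define also
\begin{gather*}
G^i_n=\sum_{e\ni i}\big(W^{e,i}_n+a^e_i\Delta W^{e,i}_n\big),\qquad r_n=\max_{s,j}\nm{y^{s,j}_n-z^j_n-\theta_{sj}v^j_n},\\
\sigma_n^2=\sum_{k=n}^{n+M}\big(\eta q_k+\eta^2\nm{\Delta v_k}^2\big),\qquad \varepsilon_n=\sigma_n+\eta r_n .
\end{gather*}
By Lemma~\ref{lem:slow}, $\Delta W^e_n=O(\eta\nu_n)$ and $\varepsilon_n=O(\eta\nu_n)$.

Call a positive sequence $(w_n)_{n\ge0}$ \emph{admissible} if $\rho\le w_{n+1}/w_n\le1/\rho$ and $\sum w_n\nu_n^2<\infty$. Write $\nm A_w^2=\sum_{n\ge0}w_n\nm{A_n}^2$ and
\[
\mathcal D_w=\sum_{n\ge0}w_n\big(q_n+\nm{\Delta v_n}^2\big).
\]
All weighted sums below are finite, by Lemma~\ref{lem:slow}.

\begin{lemma}\label{lem:nf}
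Let $\xi_n=v_n+G_n$. Then $\xi_n=O(\varepsilon_n)$ and $\Delta^2W^e_n=O(\varepsilon_n)$. For every admissible $w$,
\begin{equation}\label{eq:eps}
\nm\varepsilon_w^2\le C\eta\,(\mathcal D_w+w_0\nu_0^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $s\in\cS_i$ and $i,j\in e$. Since $\Delta Z^{e,j}_n=v^j_n+h^e_j\Delta v^j_n$,
\[
y^{s,j}_n=Z^{e,j}_n+(\theta_{sj}-h^e_j)\Delta Z^{e,j}_n+O(\nm{\Delta v_n}+r_n).
\]
By the alignment assumption and \eqref{eq:gauge}, $\theta_{sj}-h^e_j=t_s+a^e_i$. This holds for all $j$ in the general case, and for $j\ne i$ in the network case.

Apply Lemma~\ref{lem:curve} to $Z^e_n,\dots,Z^e_{n+M}$, for which $\sigma=O(\sigma_n)$. In the network case use its last claim, which allows any coefficient for $j=i$. We get $\Delta^2W^e_n=O(\sigma_n)$ and
\[
F^{e,i}(y^s_n)=W^{e,i}_n+(t_s+a^e_i)\Delta W^{e,i}_n+O(\varepsilon_n).
\]
Summing over $e\ni i$ gives $g^s_n=G^i_n+t_s\Delta G^i_n+O(\varepsilon_n)$. The definition of $\lambda_{ij}$ implies $\sum_{s\in\cS_i}b_st_s=0$, so $\xi_n=O(\varepsilon_n)$. Since $\Delta G_n=\Delta\xi_n-\Delta v_n$, we also get
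\begin{equation}\label{eq:stage}
g^s_n+v^i_n=O(\nm{\Delta v_n}+\varepsilon_n+\varepsilon_{n+1}).
\end{equation}

It remains to bound $r_n$. By \eqref{eq:S},
\[
y^{s,j}_n-z^j_n-\theta_{sj}v^j_n=-\sum_{s'\in\cS_j}\sum_{m\ge0}\pi_{ss'}(m)\big(g^{s'}_{n-m}+v^j_n\big).
\]
For $m\le n$, use \eqref{eq:stage} at time $n-m$ and write $v_n-v_{n-m}$ as a sum of differences. For $m>n$, the bracket is $O(\nu_0+\nu_n)=O(\rho^{-n}\nu_0)$. Therefore
\[
r_n\le C\sum_{k=0}^{n+1}\rho^{2|n-k|}\big(\nm{\Delta v_k}+\varepsilon_k\big)+C\rho^n\nu_0 .
\]
As $\sqrt{w_n/w_k}\le\rho^{-|n-k|/2}$, Young's convolution inequality gives
\[
\nm r_w\le C\big(\nm{\Delta v}_w+\nm\varepsilon_w+\sqrt{w_0}\,\nu_0\big).
\]
Also $\nm\sigma_w^2\le C\eta\mathcal D_w$. Insert both bounds in $\nm\varepsilon_w\le\nm\sigma_w+\eta\nm r_w$ and absorb the term $C\eta\nm\varepsilon_w$.
\end{proof}

\subsection{Two Lyapunov functions}

As in \cite{CJZ}, one Lyapunov function controls the residual and another controls the distance to an equilibrium. Both come from one identity, valid for vector sequences $A,B$ and scalars $a,h$:
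\begin{equation}\label{eq:parts}
\ip{A+a\Delta A}{B+(a+h)\Delta B}=\ip{A}{B+h\Delta B}+a\Delta\ip AB+a(a+h-1)\ip{\Delta A}{\Delta B}.
\end{equation}
Put $X^i_n=z^i_n+(d_i+\frac12)v^i_n$.

\begin{proposition}\label{prop:res}
For all $0\le m\le m'$,
\begin{equation}\label{eq:res}
\nu_{m'}^2+\sum_{n=m}^{m'}\big(q_n+\varepsilon_n^2/\eta\big)\le C\nu_m^2 .
\end{equation}
\end{proposition}

\begin{proof}
Apply \eqref{eq:parts} with $(A,B,a,h)=(\Delta W^{e,i},v^i,a^e_i,h^e_i)$, and sum over $e$ and $i\in e$. By \eqref{eq:gauge} and Lemma~\ref{lem:nf},
\[
\ip{\Delta G_n}{\Delta X_n}=q_n+\Delta\sum_{e,i}a^e_i\ip{\Delta W^{e,i}_n}{v^i_n}+O(\varepsilon_n\nm{\Delta v_n}).
\]
On the other hand, $G=\xi-v$ gives
\[
\ip{\Delta G_n}{\Delta X_n}=-\tfrac12\Delta\nm{v_n}^2-\sum_id_i\nm{\Delta v^i_n}^2+\Delta\ip{\xi_n}{\Delta X_n}-\ip{\xi_{n+1}}{\Delta^2X_n}.
\]
Define
\[
E_n=\tfrac12\nm{v_n}^2+\sum_{e,i}a^e_i\ip{\Delta W^{e,i}_n}{v^i_n}-\ip{\xi_n}{\Delta X_n}=\big(\tfrac12+O(\eta)\big)\nu_n^2 .
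\]
Comparing the two expressions and using $d_i>0$,
\[
\Delta E_n+c\big(q_n+\nm{\Delta v_n}^2\big)\le C(\varepsilon_n+\varepsilon_{n+1})\big(\nm{\Delta v_n}+\nm{\Delta v_{n+1}}\big).
\]
Multiply by an admissible $w_n$ and sum. By Cauchy--Schwarz and \eqref{eq:eps}, the right side is at most $C\sqrt\eta\,(\mathcal D_w+w_0\nu_0^2)$. For small $\eta$, summation by parts therefore gives
\begin{equation}\label{eq:weighted}
c\,\mathcal D_w\le Cw_0\nu_0^2+\sum_{n\ge1}(w_n-w_{n-1})E_n .
\end{equation}

Choose $w_n=\rho^{\operatorname{dist}(n,[m,m'])}$. For small $\eta$, Lemma~\ref{lem:slow} gives $\nu_n^2\le\rho^{-|n-k|/2}\nu_k^2$ for all $n,k$. Hence $w$ is admissible, and $\sum_{n\le m}w_n\nu_n^2\le C\nu_m^2$. In the sum in \eqref{eq:weighted}, the terms with $m<n\le m'$ vanish. The later terms are nonpositive, and the first of them is $-(1-\rho)E_{m'+1}\le-c\nu_{m'}^2$. Thus $\nu_{m'}^2+\mathcal D_w\le C\nu_m^2$. Together with \eqref{eq:eps}, this proves \eqref{eq:res}.
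\end{proof}

For the second function, translate so that $z_\star=0$. Replace each $F^e$ by $F^e-F^e(0)$. This leaves $V$ and the iterates unchanged, and saddle operators remain saddle operators. Now
\[
\ip{W^e_n}{Z^e_n}\ge0,\qquad \nu_n\le\eta\nm{z_n},\qquad W^e_n=O(\eta\nm{z_n}).
\]
Apply \eqref{eq:parts} with $(A,B)=(W^{e,i},z^i)$ and sum:
\[
\ip{G_n}{X_n}\ge\Delta\sum_{e,i}a^e_i\ip{W^{e,i}_n}{z^i_n}-C\eta\nu_n^2 .
\]
Also $\ip{G_n}{X_n}=-\frac12\Delta\nm{z_n}^2-\sum_id_i\nm{v^i_n}^2+\ip{\xi_n}{X_n}$. Hence the function
\[
H_n=\tfrac12\nm{z_n}^2+\sum_{e,i}a^e_i\ip{W^{e,i}_n}{z^i_n}=\big(\tfrac12+O(\eta)\big)\nm{z_n}^2
\]
satisfies
\begin{equation}\label{eq:H}
\Delta H_n+c\nu_n^2\le C\varepsilon_n\nm{z_n}.
\end{equation}

\subsection{Proof of Theorems~\ref{thm:net}(i) and~\ref{thm:mon}(i)}

\paragraph{(G1).} For $n\ge1$ let $m=\lfloor n/2\rfloor$, and sum \eqref{eq:H} over the rounds $m\le k<n$. By \eqref{eq:res}, $\nu_k\ge c\nu_n$ on this range, and $\sum_k\varepsilon_k\le C\sqrt n\,\nu_m$. So $A_n=\sqrt{n+1}\,\nu_n$ satisfies
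\[
A_n^2\le C_1R_n^2+C_1R_nA_m .
\]
We have $A_0\le R_0$, and $R_n$ is nondecreasing. By induction, $A_n\le C_2R_n$ for any $C_2\ge1$ with $C_2^2\ge C_1(1+C_2)$. In the original units this is the first bound in (G1).

For the second bound, \eqref{eq:res} gives
\[
\sum_{k\le n}(k+1)\varepsilon_k^2=\sum_{m\le n}\sum_{k=m}^n\varepsilon_k^2\le C\eta\sum_{m\le n}\nu_m^2 .
\]
Sum \eqref{eq:H} from $0$ to $n$ and apply Cauchy--Schwarz:
\[
H_{n+1}+c\sum_{k\le n}\nu_k^2\le H_0+C\Big(\eta\sum_{k\le n}\nu_k^2\Big)^{1/2}\Big(\sum_{k\le n}\frac{\nm{z_k}^2}{k+1}\Big)^{1/2}.
\]
Absorbing $\sum\nu_k^2$ gives $\nm{z_{n+1}}^2\le C\nm{z_0}^2+C\eta\sum_{k\le n}\nm{z_k}^2/(k+1)$. The discrete Gr\"onwall inequality then gives $R_n\le C(n+1)^{C\eta}R_0$. Finally we decrease $\eta_0$ so that $C\eta_0\le\frac14$.

\paragraph{(G2).} Suppose that along a subsequence $\nm{z_n}\to\infty$ and $z_n/\nm{z_n}\to u$. Divide $\ip{V(x)-V(z_n)}{x-z_n}\ge0$ by $\nm{z_n}$ and use $V(z_n)\to0$. This gives $\ip{V(x)}u\le0$ for all $x$. Since $\ip{V(x)}x\ge0$, we get $\ip{V(x)}{x-tu}\ge0$ for all $x$ and $t\ge0$. Take $x=tu-\delta V(tu)$, divide by $\delta$ and let $\delta\downarrow0$. Then $V(tu)=0$ for all $t\ge0$, so the set of equilibria is unbounded.

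\paragraph{(G3).} Strong monotonicity gives $q_n\ge\gamma\mu\sum_e\nm{\Delta Z^e_n}^2\ge c\gamma\mu\nu_n^2$. Using \eqref{eq:res} twice,
\[
\gamma\mu(m'-m)\nu_{m'}^2\le C\gamma\mu\sum_{n=m}^{m'}\nu_n^2\le C\nu_m^2 .
\]
So $\nu_n$ halves every $O(1/(\gamma\mu))$ rounds. In between it grows by at most a constant factor. \qed

\subsection{Proof of Theorem~\ref{thm:net}(ii)}

Again let $z_\star=0$. Subtract from each $f_{ij}$ its affine Taylor polynomial at $0$, which leaves $V$ unchanged. Then $f_{ij}(0,\cdot)\le0$ by concavity. So for $s\in\cS_i$, convexity in the own action gives $\ip{g^s_n}{y^{s,i}_n}\ge u_i(y^s_n)$. Expanding $u_i$ at $z_n$ and using Lemma~\ref{lem:slow},
\[
\ip{g^s_n}{z^i_n}\ge u_i(z_n)+\sum_{j\ne i}\ip{\nabla_jf_{ij}(z_n)}{y^{s,j}_n-z^j_n}-C\eta\nu_n^2 .
\]
Define $\delta^{ij}_n$ by $\sum_{s\in\cS_i}b_sy^{s,j}_n=z^j_n+(\lambda_{ij}+\frac12)v^j_n+\delta^{ij}_n$. Multiply the last inequality by $b_s\ge0$ and sum over all $s$. Since $\sum_iu_i=0$,
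\[
-\ip{v_n}{z_n}\ge\sum_{i\ne j}\ip{\nabla_jf_{ij}(z_n)}{(\lambda_{ij}+\tfrac12)v^j_n+\delta^{ij}_n}-C\eta\nu_n^2 .
\]
Write $\lambda_{ij}=d_j+\varsigma_{ij}$. The hypothesis says that $\varsigma_{ji}=-\varsigma_{ij}$. We have
\[
\sum_{i:\,i\ne j}\nabla_jf_{ij}(z_n)=-V^j(z_n)=v^j_n+O(\eta\nu_n).
\]
By the antisymmetry of $\varsigma$ and of $f$, we also have
\[
\sum_{i\ne j}\varsigma_{ij}\ip{\nabla_jf_{ij}(z_n)}{v^j_n}=\Delta\sum_{i<j}\varsigma_{ij}f_{ij}(z_n)+O(\eta\nu_n^2).
\]
Hence $\mathcal L_n=\frac12\nm{z_n}^2+\sum_{i<j}\varsigma_{ij}f_{ij}(z_n)=(\frac12+O(\eta))\nm{z_n}^2$ satisfies
\[
\Delta\mathcal L_n\le-c\nu_n^2-\sum_{i\ne j}\ip{\nabla_jf_{ij}(z_n)}{\delta^{ij}_n}.
\]

If $N=2$, then $\nm{\nabla_jf_{ij}(z_n)}\le\nu_n$, and Lemma~\ref{lem:slow} gives $\delta^{ij}_n=O((\eta+\rho^n)\nu_n)$. So $\mathcal L_{n+1}\le(1+C\rho^n)\mathcal L_n$.

If each player has one query, identify queries with players. Then $b_i=1$ and $\delta^{ij}_n=\Delta\psi^{ij}_n$, where
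\[
\psi^{ij}_n=\sum_m\pi_{ij}(m)\sum_{l=1}^mg^j_{n-l}=O(\nu_n).
\]
Therefore $\ip{\nabla_jf_{ij}(z_n)}{\delta^{ij}_n}=\Delta\ip{\nabla_jf_{ij}(z_n)}{\psi^{ij}_n}+O(\eta\nu_n^2)$. It follows that $\mathcal L_n+\sum_{i\ne j}\ip{\nabla_jf_{ij}(z_n)}{\psi^{ij}_n}$ is nonincreasing. This quantity is again $(\frac12+O(\eta))\nm{z_n}^2$.

In both cases $\nm{z_n-z_\star}\le C\nm{z_m-z_\star}$ for all $n\ge m$ and every equilibrium $z_\star$. Taking $m=0$ gives $R_n\le CR_0$. So the iterates have a cluster point, which is an equilibrium by (G1). Taking it as $z_\star$ proves convergence. \qed

\section{Non-convergence}

We return to the original units. We identify $\R^2$ with $\CC$, with inner product $\ip xy=\operatorname{Re}(\bar xy)$.

\subsection{Proof of Theorems~\ref{thm:net}(iii) and~\ref{thm:mon}(iii)}\label{app:lin}

\begin{lemma}\label{lem:lin}
Let $V(z)=Jz$ with $J=J^{\mathsf T}\in\CC^{N\times N}$. Suppose that $\ii$ is a simple eigenvalue of $J$ with a real unit eigenvector $u$, and that
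\[
\varkappa:=\operatorname{Im}u^{\mathsf T}(\Lambda\circ J)u<0 .
\]
Then for all small $\gamma$ the iterates are unbounded whenever $|u^{\mathsf T}z_0|>\frac12\nm{z_0}$.
\end{lemma}

\begin{proof}
Suppose $z_n$ is bounded. Then so are the $g^s_n$, by Lemma~\ref{lem:slow}. For $|\zeta|>1$ put $\hat z=\sum_{n\ge0}z_n\zeta^{-n}$, and define $\hat g^s$ and $\hat\pi_{ss'}$ in the same way. The functions $\hat\pi_{ss'}$ are holomorphic for $|\zeta|>\rho^2$. For $s\in\cS_i$, \eqref{eq:S} gives
\[
\hat g^s=(J\hat z)^i-\gamma\sum_jJ_{ij}\sum_{s'\in\cS_j}\hat\pi_{ss'}(\zeta)\hat g^{s'}+O(\gamma\nm{z_0}).
\]
The last term comes from the rounds $n<0$, and its bound is uniform in $|\zeta|>1$. Solve for $\hat g$ by a Neumann series and insert the result in the update of $z$. We obtain
\begin{equation}\label{eq:gf}
\big[(\zeta-1)I+\gamma A(\zeta,\gamma)\big]\hat z=\zeta z_0+O(\gamma^2\nm{z_0}),
\end{equation}
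where $A$ is holomorphic near $(1,0)$ and
\[
A(\zeta,\gamma)=J-\gamma\big(\Lambda\circ J+\tfrac12J\big)J+O(\gamma^2+\gamma|\zeta-1|).
\]

Put $\zeta=1-\gamma x$. By the implicit function theorem, $\det(A(1-\gamma x,\gamma)-xI)=0$ has a root $x(\gamma)$ with $x(0)=\ii$. First-order perturbation of a simple eigenvalue gives
\[
x(\gamma)=\ii-\ii\gamma\,u^{\mathsf T}(\Lambda\circ J)u+\tfrac\gamma2+O(\gamma^2),
\]
with a left null vector $u^{\mathsf T}+O(\gamma)$. At this root $|\zeta|^2=1-2\varkappa\gamma^2+O(\gamma^3)>1$, so \eqref{eq:gf} applies. Multiplying \eqref{eq:gf} by the left null vector gives $u^{\mathsf T}z_0=O(\gamma\nm{z_0})$. This is a contradiction for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}(iii)]
The vector $(\lambda_{ij}+\lambda_{ji})_{i<j}$ lies outside the polyhedral cone $\{(d_i+d_j)_{i<j}:d\ge0\}$. By Farkas' lemma there is a real symmetric matrix $(w_{ij})$ with zero diagonal such that
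\[
r_i:=\sum_jw_{ij}\ge0\quad\text{for all }i,\qquad\sum_{i,j}\lambda_{ij}w_{ij}<0 .
\]
Add a small $t>0$ to all off-diagonal entries. The second inequality persists, and all $r_i$ become positive.

Both $\det w$ and any principal minor of order $N-1$ of $\operatorname{diag}(r)-w$ are nonzero polynomials in $t$. Indeed, their leading coefficients are $\det(\mathbf 1\mathbf 1^{\mathsf T}-I)\ne0$ and the corresponding minor of $NI-\mathbf 1\mathbf 1^{\mathsf T}$, which is $N^{N-2}$. So we can choose $t$ such that $w$ is invertible and $\operatorname{diag}(r)-w$ has rank $N-1$.

The matrix $B_{ij}=w_{ij}/\sqrt{r_ir_j}$ is then invertible. It has the simple eigenvalue $1$, with unit eigenvector $u$ proportional to $(\sqrt{r_i})_i$. The functions $f_{ij}=B_{ij}\ip{z^i}{\ii z^j}$ satisfy $f_{ji}=-f_{ij}$, so they define a bilinear zero-sum network game, with $J=\ii B$. For this game
\[
\varkappa=\sum_{i,j}\lambda_{ij}w_{ij}\Big/\sum_ir_i<0,
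\]
and Lemma~\ref{lem:lin} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}(iii)]
Let $J$ be diagonal, with entry $\ii$ in position $i$ and $1$ elsewhere. It is monotone and invertible. Lemma~\ref{lem:lin} applies with $\varkappa=\lambda_{ii}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mon}(ii)}\label{app:trap}

Since $\Lambda$ is not additive, $\lambda_{ij}-\lambda_{i1}-\lambda_{1j}+\lambda_{11}\ne0$ for some $i,j$. So there are $p,q\in\R^N$, each with coordinate sum zero, such that $p^{\mathsf T}\Lambda q>0$. Let $e=N^{-1/2}\mathbf 1$. Write $z\in\CC^N$ as $z=we+u$, where $w\in\CC$ and $e^{\mathsf T}u=0$.

\paragraph{Step 1: a convex valley.} With $\delta=1/256$ and $\epsilon>0$, put
\[
\phi_0(z)=\tfrac12(1+\delta|w|^2)\nm u^2+\epsilon\,\ip{wp}u\,\ip{\ii wq}u .
\]
For $|w|\le4$, the second derivative of the first term in a direction $(\dot w,\dot u)$ is
\[
(1+\delta|w|^2)\nm{\dot u}^2+4\delta\ip w{\dot w}\ip u{\dot u}+\delta\nm u^2|\dot w|^2\ \ge\ \tfrac12\big(\nm{\dot u}^2+\delta\nm u^2|\dot w|^2\big).
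\]
The second term of $\phi_0$ is homogeneous of degree two in each of $w$ and $u$. So for $|w|\le4$ its second derivative is $O(\epsilon)(\nm{\dot u}^2+\nm u^2|\dot w|^2)$. Fix $\epsilon$ so small that the second derivative of $\phi_0$ is at least $\frac14\nm{\dot u}^2$ on $\{\nm z\le4\}$.

Let $\chi$ be a smooth function equal to $1$ for $\nm z\le3$ and to $0$ for $\nm z\ge4$. Let $\Psi$ be smooth, with $\Psi=0$ on $[0,\frac32]$, $\Psi''>0$ on $(\frac32,\infty)$ and $\Psi''=1$ on $[2,\infty)$. The function $\Psi(\nm z)$ is convex, and its Hessian is uniformly positive definite on $3\le\nm z\le4$. Hence for a large constant $K$,
\[
\phi(z)=\chi(z)\phi_0(z)+K\Psi(\nm z)
\]
is smooth and convex. Its second and third derivatives are bounded, and it is minimal at $0$.

\paragraph{Step 2: the game.} Let $B=(\mathbf 1\mathbf 1^{\mathsf T}-I)/(N-1)$. This matrix has zero diagonal, $Be=e$, and $Bu=-u/(N-1)$. For $\omega\in(0,1]$ and $\mu\in[0,1]$, give player $i$ the loss $\phi(z)+\omega\ip{z^i}{\ii(Bz)^i}+\frac\mu2|z^i|^2$. Then
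\[
V(z)=\nabla\phi(z)+\ii\omega Bz+\mu z
\]
is $\mu$-strongly monotone. It is $L_0$-Lipschitz for a constant $L_0$ independent of $\mu$.

Suppose $V(z)=0$. Then $\ip{\nabla\phi(z)}z\le0$, so $\phi(z)\le\phi(0)$ by convexity, and $\nabla\phi(z)=0$. Hence $(\ii\omega B+\mu I)z=0$, which gives $z=0$. So the equilibrium is unique.

\paragraph{Step 3: the high-resolution term points outward.} Take $\mu=0$ and $z=we$ with $1\le|w|\le\frac75$. There $V=\ii\omega we$ and $J=S+\ii\omega B$, where
\[
Sx=(1+\delta|w|^2)(I-ee^{\mathsf T})x+\epsilon\ip{\ii wq}x\,wp+\epsilon\ip{wp}x\,\ii wq .
\]
Note that $SV=0$. In $\ip{we}{(\Lambda\circ S)V}$, the first and third terms of $S$ contribute nothing, because $\ip w{\ii w}=0$ in each block. The second term gives
\[
\ip{we}{(\Lambda\circ J+\tfrac12J)V}=\frac{\omega\epsilon|w|^4}N\,p^{\mathsf T}\Lambda q+O(\omega^2).
\]
Fix $\omega$ so small that this is at least some $c_1>0$ on $1\le|w|\le\frac75$. From now on constants may depend on all the choices made so far, but not on $\gamma$, $\mu$ or $z_0$.

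\paragraph{Step 4: trapping.} For small constants $0<\delta_2<\delta_1\le\frac14$, chosen below, let
\[
\Omega=\{1\le|w|\le2,\ \nm u\le\delta_1\},\qquad U=\{\tfrac54<|w|<\tfrac74,\ \nm u<\delta_2\}.
\]
Let $z_0\in U$. We assume $z_0,\dots,z_n\in\Omega$ and show $z_{n+1}\in\Omega$. For $k\le n$, Lemma~\ref{lem:slow} gives $\Delta z_k=-\gamma V(z_k)+O(\gamma^2)$.

\emph{The normal component.} On $\Omega$, the $u$-component of $V$ has norm $O(\nm u)$, and its inner product with $u$ is at least $\frac14\nm u^2$. So $\nm{u_{k+1}}\le(1-\gamma/8)\nm{u_k}+C\gamma^2$ for small $\gamma$, and
\begin{equation}\label{eq:normal}
\nm{u_k}\le\exp(-\gamma k/8)\,\delta_2+C\gamma\qquad(k\le n+1).
\end{equation}
This is at most $\delta_1$ once $\delta_2$ and $\gamma$ are small enough in terms of $\delta_1$.

\emph{The outer boundary.} On $\Omega$ we have
\[
\ip{we}{V(z)}=\Big(\mu+K\frac{\Psi'(\nm z)}{\nm z}\Big)|w|^2+O(\nm u^2).
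\]
Choose $\delta_1$ so that this is bounded below by a positive constant when $|w|\ge\frac74$. Then, for small $\gamma$, $|w_k|$ decreases whenever $|w_k|\ge\frac74$. Since steps have length $O(\gamma)$, we get $|w_{n+1}|\le2$.

\emph{The inner boundary.} Suppose $k\le n$ and $|w_k|\le\frac75$. Then $\nm{z_k}<\frac32$, so the term with $\Psi$ is absent. By Proposition~\ref{prop:hrde} and Step 3,
\[
\Delta|w_k|^2\ge2\ip{w_k}{\Delta w_k}\ge2c_1\gamma^2-C\gamma\big(\mu+\nm{u_k}^2\big)-C\gamma^2\big(\nm{u_k}+\mu+\gamma+\rho^k\big).
\]
Assume $\mu\le c_0\gamma$, with $c_0$ and $\gamma$ small. Then \eqref{eq:normal} gives
\[
\Delta|w_k|^2\ge-C\gamma\exp(-\gamma k/8)\,\delta_2-C\gamma^2\rho^k .
\]
The sum of these losses over all $k$ is at most $C(\delta_2+\gamma^2)$. This is below $\frac12$ for small $\delta_2$ and $\gamma$.

Let $m\le n+1$ be the last index with $|w_m|\ge\frac54$. If $m=n+1$ there is nothing to prove. Otherwise $|w_m|\le\frac54+O(\gamma)\le\frac75$, so the estimate applies to all $m\le k\le n$. Hence $|w_{n+1}|^2\ge\frac{25}{16}-\frac12>1$.

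The iterates therefore stay in $\Omega$, where $1\le\nm z\le3$, whenever $\gamma\le\gamma_0$ and $\mu\le c_0\gamma$, for a constant $\gamma_0>0$. Finally, multiply the losses by $L/L_0$. In terms of the step size and monotonicity constant of the rescaled game, the conditions become $\mu\le L/L_0$, $\gamma L\le\gamma_0L_0$ and $\mu\le c_0\gamma L^2/L_0^2$. This proves the theorem. \qed

\end{document}
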